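\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\ACE}{\mathrm{ACE}(T\to Y)}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\title{Optimal Criteria to Exclude the Surrogate Paradox\\ for General Surrogates and Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment can improve a surrogate endpoint that is causally beneficial and still harm the primary outcome. For a binary surrogate and a binary outcome, Yin, Liu, Geng and Luo determined when the available data rule out this surrogate paradox. They left open the cases of vector surrogates and of multinomial, continuous and survival outcomes. In this paper, we solve these cases. For an arbitrary surrogate and an arbitrary bounded outcome, we give the sharp bounds on the treatment effect in closed form, and hence an optimal criterion. With $k$ surrogate levels and $\ell$ outcome values, the formula takes $O(k\ell)$ operations and replaces a linear program in $k^2\ell^k$ unknowns. Unbounded survival times are covered when the distributional effects of the surrogate are known. We also obtain the optimal criterion with baseline covariates, which can exclude the paradox when the earlier criterion fails, even if all variables are binary. For a continuous surrogate, the bounds are shown to be trivial without further assumptions, and informative optimal criteria are derived under monotone response.

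\medskip
\noindent Key Words: Average causal effect; Multiple surrogates; Sharp bounds; Surrogate paradox.
\end{abstract}

\section{Introduction}

Trials often measure a surrogate endpoint because the primary outcome takes too long to observe. The decision about the treatment then rests on the belief that a gain in the surrogate will carry over to the outcome. Chen et al.\ \cite{chen} showed that this belief can fail even when the treatment is randomized, acts only through the surrogate, and the surrogate has a positive average causal effect (ACE) on the outcome. This is the surrogate paradox. It arises because the patients whose surrogate responds need not be the patients who benefit from a better surrogate.

Sufficient conditions against the paradox were given in \cite{chen,ju,wu,vdw}, and for multiple surrogates by Luo et al.\ \cite{luo}. They concern the unmeasured confounder or the outcome under the new treatment. More recent work measures the risk of the paradox over classes of regression functions \cite{hsiao}, or identifies the treatment effect from past experiments under additional structure \cite{bibaut}. The individual-level version of the paradox is studied in \cite{ma}.

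The closest work is that of Yin et al.\ \cite{yin}. They assume that three things are known: the joint distribution of surrogate and outcome under control, the distribution of the surrogate under treatment, and the ACE of the surrogate on the outcome. For binary variables they derive sharp bounds on the treatment effect, and from these an optimal criterion. They point out that their linear program grows exponentially for vector surrogates and multinomial outcomes, and they leave these cases, with continuous and survival outcomes, to future work. To our knowledge, no explicit solution has appeared. General programs for discrete causal bounds \cite{sachs,duarte} enumerate response types and face the same growth. The explicit results for instrumental variables in \cite{song,boush} need the outcome in every arm. The closed-form bounds for new policies in \cite{tan} assume a threshold selection model, which fixes who responds to the new policy.

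In this paper, we solve the problem of \cite{yin} for any surrogate and any bounded outcome, without adding causal assumptions. The proof has two steps. First, the worst case depends on the joint distribution of the potential surrogates only through the probabilities of staying at each level. Second, among the constraints on these probabilities, only one ever has to be enforced. The resulting problem can be solved by a single integral. The same argument treats covariates and unbounded outcomes.

Several ingredients are known. Bounding a mean in a latent subgroup by trimming is due to Horowitz and Manski \cite{hm}; see also \cite{lee}. Kwon and Roth \cite{kwon} study the subgroups whose mediator is unchanged by treatment. Semenova et al.\ \cite{semenova} optimize trimmed means over the unknown size of such a subgroup, and use a common multiplier to separate covariate strata, as we do in Theorem \ref{th:cov}. Covariates are known to tighten other causal bounds \cite{lee,levis}. Bounding the outcome of an unknown assignment rule from the marginal distributions of the potential outcomes is Manski's mixing problem \cite{mixing}. Our problem adds the constraints from the control arm, and assumes that only contrasts between potential outcomes are known.

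Section 2 gives a motivating example, and Sections 3 and 4 set up the problem. Section 5 contains the bounds and the criteria. Section 6 treats covariates, survival outcomes, monotone response and other forms of external information. Section 7 considers sampling error, and Section 8 concludes. Proofs are in the supplement that follows the references.

\section{Motivating Example}

The application in \cite{yin} compares intensive and standard blood pressure therapy. Systolic pressure is cut at 140 mm Hg, and the outcome is survival to ten years. However, the mean pressures reported for the two arms, 119.3 and 133.5 mm Hg, lie on the same side of the cut. If a change within a category affects survival, the binary surrogate does not carry the whole treatment effect, even when blood pressure itself does. Thus one cannot reduce the general problem to the binary one by dichotomizing the surrogate. One may need several levels, or several markers. One may also prefer survival time as the outcome, and wish to use baseline risk factors.

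\section{Notation and Assumptions}

Let $T\in\{0,1\}$ be the treatment. The surrogate $S$ takes values in a Borel set $\cS\subset\mathbb R^d$, and may be discrete, continuous or mixed. The outcome $Y$ takes values in a Borel set $\cY$ with $\{0,1\}\subset\cY\subset[0,1]$, and larger values are better. After rescaling, this includes binary outcomes, scored categories, bounded continuous outcomes and restricted survival times. Let $S_t$ and $Y_t$ be the potential surrogate and outcome under $T=t$. Let $Y(s)$ be the potential outcome when the surrogate is set to $s$, jointly measurable in $s$ and the individual.

\begin{Assumption}\label{A1}
(Randomization) $T$ is independent of the collection of all potential variables and baseline covariates.
\end{Assumption}

\begin{Assumption}\label{A2}
(Strong Surrogate) $Y_t=Y(S_t)$ for $t=0,1$.
\end{Assumption}

The dependence between $(S_0,S_1)$ and $Y(\cdot)$ is unrestricted, so any unmeasured confounding is allowed. We call a specification of $(S_0,S_1,Y(\cdot))$ a \emph{mechanism}. The target is $\ACE=E(Y_1)-E(Y_0)$. Put $\mu(s)=E\{Y(s)\}$, and let $\gamma(s)=\mu(s)-\mu(s^\circ)$ be the ACE of level $s$ against a reference level $s^\circ$. As in \cite{yin}, the available information is
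\begin{equation}\label{info}
\{P(S,Y\mid T=0),\ P(S\mid T=1),\ \gamma\}.
\end{equation}
A mechanism that reproduces it is \emph{compatible}. Unless compatibility is itself in question, we assume that such a mechanism exists.

Write $x_+=\max(x,0)$, $\wedge$ for minimum, $\vee$ for maximum, and $E(Z;B)=E(Z\one_B)$. Define
\begin{gather*}
p_s=P(S=s\mid T=0),\qquad q_s=P(S=s\mid T=1),\qquad d_s=p_s+q_s-1,\\
F_s(y)=P(Y\le y,S=s\mid T=0),\qquad m_s=E(Y;S=s\mid T=0),
\end{gather*}
and $m=E(Y\mid T=0)$. All sums over surrogate levels run over the countable set $A=\{s:p_s+q_s>0\}$. Since $Y(s)=Y_0$ on $\{S_0=s\}$, every mechanism satisfies
\begin{equation}\label{adm}
m_s\le\mu(s)\le m_s+1-p_s\qquad\text{for all }s\in\cS.
\end{equation}
A Borel function $\mu$ satisfying \eqref{adm} is called \emph{admissible}.

\section{Surrogate Paradox}

For a binary surrogate, the paradox is that $q_1>p_1$ and $\mu(1)>\mu(0)$, but $\ACE<0$. For a general surrogate, the premise can be stated in several ways. For example, one may require that $\gamma$ be increasing and $S_1$ stochastically larger than $S_0$, or only that $E\gamma(S_1)>E\gamma(S_0)$. Each such premise is determined by \eqref{info}, so the choice does not affect our results. We suppose that the chosen premise holds, and say that a compatible mechanism has the paradox if $\ACE<0$.

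\begin{Definition}[Yin et al.\ \cite{yin}]
A criterion is \emph{optimal} if it holds exactly when no compatible mechanism has the paradox.
\end{Definition}

\section{Excluding the Surrogate Paradox}

\subsection{Deriving the bounds in closed form}

For an admissible $\mu$, put $c_s=\mu(s)-m_s+d_s$ and define
\begin{align}
\Lambda(\mu)&=\sum_s\int_0^1\{c_s-F_s(y)\}_+\,dy+\sum_s C_s,\label{Lambda}\\
C_s&=\int_0^1\Big[d_s-\{c_s\vee F_s(y)\}+\sum_{r\ne s}\{(c_r)_+\wedge F_r(1-y)\}\Big]_+dy.\label{Cs}
\end{align}

\begin{Theorem}\label{th:main}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(a)] Let $\mu$ be admissible. There are mechanisms with mean curve $\mu$ that reproduce $P(S,Y\mid T=0)$ and $P(S\mid T=1)$, and the minimum of $E(Y_1)$ over them is $\Lambda(\mu)$. The function $\Lambda$ is nondecreasing in $\mu$, and at most one $C_s$ is nonzero.
\item[(b)] Let
\[
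\mu_-(s)=\gamma(s)+\sup_{r\in\cS}\{m_r-\gamma(r)\}.
\]
A mechanism compatible with \eqref{info} exists if and only if $\mu_-$ is admissible. In that case the compatible values of $\ACE$ form exactly the interval $[L,\overline L]$, where
\[
L=\Lambda(\mu_-)-m,
\]
and $-\overline L$ is the same expression computed from $1-Y$ and $-\gamma$.
\end{itemize}
\end{Theorem}

The first sum in \eqref{Lambda} takes the worst case separately at each surrogate level. These worst cases may be impossible to realize in one population, and $C_s$ is the exact cost of reconciling them. For binary $S$ and $Y$, part (b) gives the bounds of Theorem 1 in \cite{yin}.

Suppose $S$ has $k$ levels and $Y$ has $\ell$ ordered values. Then the integrands are step functions on a common partition with at most $2\ell$ pieces. On each piece, the sum over all $r$ is computed once and the $s$th term is subtracted. Hence the bounds take $O(k\ell)$ operations, which is the order of the size of the data table. The number of response types is $k^2\ell^k$.

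\subsection{Optimal criteria from the observed data}

\begin{Theorem}\label{th:crit}
Under Assumptions \ref{A1} and \ref{A2}, the condition
\begin{equation}\label{crit}
\Lambda(\mu_-)\ge E(Y\mid T=0)
\end{equation}
is an optimal criterion. Moreover:
\begin{itemize}
\item[(a)] If $Y$ is binary, then $L>0$ if and only if $\sum_s\{\mu_-(s)+q_s-1\}_+>m$, and in that case $L$ is the difference of the two sides.
\item[(b)] If $P(S\mid T=1)$ has no atoms, then $[L,\overline L]=[-m,1-m]$, whatever $\gamma$ is.
\end{itemize}
\end{Theorem}

The inequality in \eqref{crit} is weak because $L=0$ also excludes a negative effect. The criterion in \cite{yin} is $L>0$, which omits this boundary case. Part (b) shows that, when $m>0$, no criterion based on \eqref{info} alone can validate a continuous surrogate. We return to this in Section \ref{sec:mono}.

For a binary surrogate, the criterion is a threshold for the number $\gamma=\mu(1)-\mu(0)$. We state it with a vector $X$ of baseline covariates, which may be continuous or empty. The information is now
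\begin{equation}\label{infoX}
\{P(X,S,Y\mid T=0),\ P(X,S\mid T=1),\ \gamma\}.
\end{equation}
Only the overall $\gamma$ is assumed known; its values within strata are not. We write $p_s(x)$, $F_s(y\mid x)$ and so on for quantities conditional on $X=x$. Let $\delta(x)=q_1(x)-p_1(x)$ and $G_s(y\mid x)=P(Y>y,S=s\mid X=x,T=0)$. Define
\begin{equation}\label{tau}
\tau=q_0+m_1-E\int_0^1\{G_0(y\mid X)-G_1(1-y\mid X)-\delta(X)\}_+\,dy.
\end{equation}

\begin{Theorem}\label{th:tau}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $S$ is binary, \eqref{infoX} is known and $\gamma>0$. If $\gamma\ge\tau$, the sharp lower bound for $\ACE$ is $\gamma-\tau$. If $P\{\delta(X)>0,\ m_0(X)>0\}>0$, then $\gamma\ge\tau$ is an optimal criterion.
\end{Theorem}

For a binary outcome without covariates, $\tau=\min(q_0+m_1,\ 2m_1+p_0-m_0)$, which is the threshold of \cite{yin}. By Jensen's inequality, adding covariates never raises $\tau$. Example 2 shows that the reduction can be large.

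\subsection{Some illustrative examples}

\begin{description}
\item[Example 1: (continuous outcome)] Let $S$ be binary with $p_1=0.2$, $q_1=0.4$ and $\gamma=0.6$. Take $\cY=[0,1]$, and in the control arm let $Y$ be uniform on $[0,1/2]$ and independent of $S$. Then $m=0.25$ and $\mu_-=(0.2,0.8)$. The first sum in \eqref{Lambda} is $0.25$ and $C_0=0.0625$, so $L=0.0625$. The guaranteed benefit comes entirely from the term \eqref{Cs}. In agreement with this, \eqref{tau} gives $\tau=0.5375$. Substituting means for probabilities in the binary criterion gives the threshold $0.65$, which is not met.

\item[Example 2: (binary variables with a covariate)] Let $S$ and $Y$ be binary, and let $X$ define two equally likely strata. In both, $p_1(x)=m_1(x)=0.1$. Let $(m_0(x),q_1(x))$ be $(0.1,0.9)$ in the first stratum and $(0.8,0.2)$ in the second. The threshold of \cite{yin} is $0.55$, whereas $\tau=0.25$. For $\gamma=0.4$, recording $X$ raises the sharp lower bound from $-0.15$ to $0.15$.

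\item[Example 3: (three levels)] Let $Y$ be binary, with $(p_s)=(0.8,0.1,0.1)$, $(q_s)=(0.1,0.45,0.45)$ and $(m_s)=(0.04,0.03,0.03)$. If $\gamma=(0,0.7,0.8)$, then $L=0.19+0.29-0.10=0.38$. If $\gamma=(0,0.4,0.5)$, then $L=-0.10=-m$. In the second case, the data are compatible with a treatment under which nobody has a good outcome.
\end{description}

\section{Extensions}

\subsection{Covariates with a multi-level surrogate}

Let $\cS$ have $k$ elements, and put $\widetilde F_s(y\mid x)=q_s(x)\wedge F_s(y\mid x)$ for all real $y$. For $\lambda\in[0,1]^k$, define
\begin{align*}
K(\lambda,x)={}&\sum_s\int_0^1\Big\{d_s(x)-\widetilde F_s(\lambda_s+u\mid x)+\sum_{r\ne s}\widetilde F_r(\lambda_r-u\mid x)\Big\}_+du\\
&-\sum_s\int_0^{\lambda_s}\widetilde F_s(y\mid x)\,dy.
\end{align*}

\begin{Theorem}\label{th:cov}
Under Assumptions \ref{A1} and \ref{A2}, if \eqref{infoX} is known, the minimum compatible value of $\ACE$ is
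\[
L_X=\max_{\lambda\in[0,1]^k}\Big\{\sum_s\lambda_sc_s+E\,K(\lambda,X)\Big\}-m,
\]
where $c_s$ is computed from $\mu_-$ without covariates. Hence $L_X\ge0$ is an optimal criterion.
\end{Theorem}

This is a concave maximization in $k$ variables, whatever the dimension of $X$. Every fixed $\lambda$ gives a valid lower bound.

\subsection{Survival and other unbounded outcomes}

In this subsection, $\cS$ is finite, $\cY=[0,\infty)$, and all $Y(s)$ have finite means. In place of $\gamma$, suppose we know the distributional causal effects of the surrogate \cite{ju}. These are the differences between the survival curves of $Y(s)$ and $Y(s^\circ)$, or equivalently the signed measures
\[
\Delta_s=\text{law of }Y(s)-\text{law of }Y(s^\circ).
\]
Let $P_s$ be the measure with distribution function $F_s$. Let $\nu$ be the smallest measure with $\nu\ge P_s-\Delta_s$ for all $s\in\cS$; its density is the maximum of their densities. Write $|\nu|$ for its mass and $\varepsilon_0$ for the point mass at zero. Put
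\[
R_s=\nu+\Delta_s-P_s+(1-|\nu|)\varepsilon_0,\qquad R_s(y)=R_s([0,y]).
\]
With $F^{-1}(a)=\inf\{y:F(y)\ge a\}$, and Leb denoting Lebesgue measure, let
\[
\alpha_s(u)=(d_s)_++\mathrm{Leb}\big\{a:(d_s)_+<a<p_s\wedge q_s,\ F_s^{-1}(a)-R_s^{-1}(q_s-a)\le u\big\}.
\]

\begin{Theorem}\label{th:surv}
Under Assumptions \ref{A1} and \ref{A2}, if $P(S,Y\mid T=0)$, $P(S\mid T=1)$ and $(\Delta_s)$ are known, the minimum compatible value of $\ACE$ is
\begin{align*}
L_\Delta={}&\sum_s\int_0^\infty\{q_s-F_s(y)-R_s(y)\}_+dy\\
&+\sum_s\int_0^\infty\Big\{d_s-\alpha_s(u)+\sum_{r\ne s}\alpha_r(-u)\Big\}_+du-m.
\end{align*}
Hence $L_\Delta\ge0$ is an optimal criterion.
\end{Theorem}

Applied to $Y\wedge t^*$, the theorem bounds the effect on restricted mean survival and uses the survival curves only up to $t^*$.

\subsection{Continuous surrogate with monotone response}\label{sec:mono}

By Theorem \ref{th:crit}(b), a continuous surrogate needs a further assumption. We use monotone response \cite{mtr}.

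\begin{Assumption}\label{A3}
(Monotone Response) $\cS=\mathbb R$, and $s\mapsto Y(s)$ is nondecreasing and right-continuous for every individual.
\end{Assumption}

The paradox remains possible, because the treatment may lower the surrogate for some patients. Define
\[
L_M=(-m)\vee\sup_{r,s}\big\{\gamma(s)-\gamma(r)-P(S<s\mid T=1)-E(Y;S>r\mid T=0)\big\}.
\]

\begin{Theorem}\label{th:mono}
Suppose Assumptions \ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(a)] If \eqref{info} is known, then $\ACE\ge L_M$. For binary $Y$, $L_M$ is the infimum over compatible mechanisms, so $L_M\ge0$ is an optimal criterion.
\item[(b)] Let $Y$ be any real outcome, and suppose the law of each $Y(s)$ is known in place of $\gamma$. For each $y$, the infimum of $P(Y_1\ge y)$ over compatible mechanisms is
\[
\sup_s\big[P\{Y(s)\ge y\}-P(S<s\mid T=1)\big]_+.
\]
Thus $Y_1$ is stochastically at least as large as $Y_0$ in every compatible mechanism if and only if this quantity is at least $P(Y\ge y\mid T=0)$ for all $y$.
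\end{itemize}
\end{Theorem}

The coupling bound behind part (b) is that of Makarov \cite{makarov} and R\"uschendorf \cite{rusch}. Part (a) also requires finding the lowest mean curve that the control arm allows.

For example, let $Y(s)=\one\{W\le s\}$, where $W$ is uniform on $[0,2]$ and independent of $S_0$. Let $S_0$ and $S_1$ be uniform on $[0,1]$ and $[0.8,1.8]$. The resulting information \eqref{info} gives $L=-0.25$ but $L_M=0.15$.

\subsection{Relative risks, ranges and non-strong surrogates}

Theorem \ref{th:main}(a) applies whenever the external information leaves a least admissible curve. We give two cases with $\cS$ finite. If the relative risks $\rho(s)=\mu(s)/\mu(s^\circ)>0$ are known and $m>0$, the least curve is $\mu_\rho(s)=\rho(s)\max_r\{m_r/\rho(r)\}$. The sharp lower bound for $E(Y_1)/E(Y_0)$ is therefore $\Lambda(\mu_\rho)/m$. In \cite{yin}, the binary case of this bound is computed numerically. If only closed ranges for some contrasts $\mu(s)-\mu(r)$ are known, the admissible curves that obey them form a compact set closed under pointwise minima. This set has a least element, which replaces $\mu_-$ in \eqref{crit}.

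Without Assumption \ref{A2}, let $Y(t,s)$ be the outcome when both variables are set, and suppose $\gamma_1(s)=E\{Y(1,s)-Y(1,s^\circ)\}$ is known. The control arm does not restrict $Y(1,\cdot)$, so its least mean curve is $\gamma_1-\inf\gamma_1$. Also $E\{Y(1,s);S_1=s\}\ge E\{Y(1,s)\}+q_s-1$. Hence
\[
\ACE\ge\sum_s\{\gamma_1(s)-\inf\gamma_1+q_s-1\}_+-m.
\]
Equality holds when each $Y(1,s)$ is binary, has the least mean, and has its ones on $\{S_1\ne s\}$ as far as possible. This Fr\'echet-type bound extends the lower bound in Theorem 4 of \cite{yin}.

\section{Statistical Analysis}

The closed form gives a finite-sample guarantee without smoothness conditions. Let $\cS=\{1,\dots,k\}$ with $k\ge2$, let $\gamma$ be known, and take a random sample of size at least $n$ from each arm. Let $\widehat L$ be $L$ evaluated at the empirical distributions, with $\sum_sC_s$ written as $\max_sC_s$. For $0<\beta<1$, put $\eta=\{2\log(4/\beta)/n\}^{1/2}$. Then
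\begin{equation}\label{conf}
P(|\widehat L-L|\le9k\eta)\ge1-\beta.
\end{equation}
Indeed, an empirical distribution function has uniform error above $\eta/2$ with probability at most $2e^{-n\eta^2/2}=\beta/2$ \cite{massart}. Apply this to $2S+Y$ in the control arm and to $S$ in the treated arm. Outside the two exceptional events, all of $F_s(y),p_s,q_s,m_s$ and $\mu_-(s)$ have error at most $\eta$. So $c_s=\mu_-(s)+q_s-1+\int_0^1F_s$ has error at most $3\eta$. The first sum in \eqref{Lambda}, $\max_sC_s$ and $m$ then have errors at most $4k\eta$, $(3k+2)\eta$ and $k\eta$, which proves \eqref{conf}.

Thus the rule $\widehat L\ge9k\eta$ wrongly excludes the paradox with probability at most $\beta$, and its power tends to one when $L>0$. The constant is conservative.

\section{Discussion}

We have found sharp bounds and optimal criteria for surrogates and outcomes of general type. The exponential number of response types is not an obstacle, because the worst case depends only on how many patients keep each surrogate value. The real limit is the information in the data: Example 3 and Theorem \ref{th:crit}(b) show that a fine surrogate can leave the treatment effect almost unrestricted. Covariates and monotone response are two ways to recover information.

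As in \cite{yin}, all sources of information must refer to the same population. Under monotone response with only $\gamma$ known, we have proved sharpness for a scalar surrogate and a binary outcome. Vector surrogates and continuous outcomes under that restriction remain open, as does the use of several historical treatment arms.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplement}\end{center}

We use Sion's minimax theorem \cite{sion} in the following form. Let $\phi(a,u)$ be convex and lower semicontinuous in $a$ on a compact convex set, and concave and continuous in $u$ on a convex set. Then $\min_a\sup_u\phi=\sup_u\min_a\phi$.

\section{Two Lemmas}

Let $b_s=p_s\wedge q_s$ and $B=\prod_{s\in A}[0,b_s]$. Define
\[
h_s(a)=d_s-a_s+\sum_{r\ne s}a_r,\qquad D=\{a\in B:h_s(a)\le0\text{ for all }s\in A\}.
\]
Two facts hold for every $a\in B$. First,
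\begin{equation}\label{F1}
a_s=b_s\quad\Longrightarrow\quad h_s(a)=(p_s\vee q_s)-1+\sum_{r\ne s}a_r\le0.
\end{equation}
In particular, $D$ contains $(b_s)$. Second, for $r\ne s$,
\begin{equation}\label{F2}
h_s(a)+h_r(a)=p_s+p_r+q_s+q_r-2+2\sum_{j\ne r,s}a_j\le0.
\end{equation}

\begin{Lemma}\label{lem:diag}
For any coupling of $S_0$ and $S_1$, the vector $a_s=P(S_0=S_1=s)$ lies in $D$. Conversely, every $a\in D$ arises from a coupling with $P(S_0=S_1\notin A)=0$.
\end{Lemma}

\begin{proof}
The event $\{S_0=s\text{ or }S_1=s\}$ has probability $p_s+q_s-a_s$ and is disjoint from the events $\{S_0=S_1=r\}$, $r\ne s$. This gives $h_s(a)\le0$.

Conversely, remove mass $a_s$ at each $s$ from both marginal laws. The remainders $P'$ and $Q'$ have mass $w=1-\sum_sa_s$, and we must couple them with no mass on the diagonal. We may assume $w>0$. For $s\in A$ we have $(P'+Q')(\{s\})=w+h_s(a)\le w$. Hence $\cS$ has a finite Borel partition $(B_j)$ with $(P'+Q')(B_j)\le w$: take finitely many atoms as singletons, put the remaining atoms in one set, and halve the nonatomic part.

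We seek a nonnegative matrix with zero diagonal, row sums $P'(B_j)$ and column sums $Q'(B_j)$. By the supply--demand theorem \cite{gale}, it exists if each set of rows has total at most that of the columns it may use. Two or more rows may use all columns. For a single row the condition is $P'(B_j)\le w-Q'(B_j)$, which holds. Spread entry $(i,j)$ over $B_i\times B_j$ by the product of the normalized restrictions of $P'$ and $Q'$.
\end{proof}

\begin{Lemma}\label{lem:min}
Let $I_s$ be $[0,b_s]$ or $[(d_s)_+,b_s]$. Let $f_s$ be convex and continuous on $I_s$, with $\sum_s\max|f_s|<\infty$. For real $u$, let $\alpha_s(u)$ be any minimizer of $f_s(a)-ua$ on $I_s$. Then
\[
\min_{a\in D}\sum_sf_s(a_s)=\sum_s\min_{I_s}f_s+\sum_s\int_0^\infty\Big\{d_s-\alpha_s(u)+\sum_{r\ne s}\alpha_r(-u)\Big\}_+du,
\]
and at most one of the integrals is nonzero.
\end{Lemma}

\begin{proof}
The set $I=\prod_sI_s$ contains $D$ and is compact in the product topology. The functions $f=\sum_sf_s$ and $h_s$ are continuous on it, by uniform convergence. Let $H_s(u)$ be the expression in braces. Any selection of minimizers $\alpha_r(u)$ is nondecreasing in $u$, so $H_s$ is nonincreasing. The point $a^0=(\alpha_s(0))$ minimizes $f$ on $I$, and $H_s(0)=h_s(a^0)$. If $a^0\in D$, all integrals vanish and we are done.

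Otherwise, by \eqref{F2}, exactly one $s$ has $h_s(a^0)>0$, and the other integrals vanish. Take any $a\in I$ with $h_s(a)\le0$, and move it along the segment towards $a^0$ until $h_s=0$. By convexity $f$ does not increase, and by \eqref{F2} the new point is in $D$. Therefore
\[
\min_Df=\min\{f(a):a\in I,\ h_s(a)\le0\}=\sup_{u\ge0}g(u),\qquad g(u)=\min_I(f+uh_s),
\]
where the second equality is the minimax theorem. The minimum defining $g(u)$ is attained at $a_s=\alpha_s(u)$ and $a_r=\alpha_r(-u)$ for $r\ne s$. So $H_s(u)$ is a supergradient at $u$ of $g$, which is finite and concave on $\mathbb R$. It follows that $g(u)=g(0)+\int_0^uH_s$. Since $H_s$ is nonincreasing, $\sup_{u\ge0}g(u)=g(0)+\int_0^\infty(H_s)_+$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

Fix an admissible $\mu$, and note that $c_s\le q_s$ by \eqref{adm}. For $0\le a\le b_s$, put
\[
\Phi_s(a)=\int_0^1\{a-F_s(y)\}_+dy,\qquad f_s(a)=\Phi_s(a)+(c_s-a)_+.
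\]
These functions are convex and continuous, and $0\le f_s\le q_s$. We first show that
\begin{equation}\label{red}
\min E(Y_1)=\min_{a\in D}\sum_sf_s(a_s).
\end{equation}

\emph{Step 1: lower bound.} Take any mechanism as in part (a), and let $a_s=P(S_0=S_1=s)$. On this event $Y_1=Y_0$, so $P(Y_1>y,S_0=S_1=s)\ge a_s-F_s(y)$. Integrating gives $E(Y_1;S_0=S_1=s)\ge\Phi_s(a_s)$. Next, $E\{Y(s);S_0\ne s\}=\mu(s)-m_s$, and $P(S_0\ne s,S_1\ne s)=a_s-d_s$. Since $0\le Y(s)\le1$,
\[
E(Y_1;S_1=s\ne S_0)\ge\{\mu(s)-m_s-(a_s-d_s)\}_+=(c_s-a_s)_+.
\]
Summing over $s$ and using Lemma \ref{lem:diag} gives ``$\ge$'' in \eqref{red}.

\emph{Step 2: attainment.} Fix $a\in D$, and set $a_s=0$ outside $A$. Draw $(S_0,Y_0)$ from the control distribution. Within each event $\{S_0=s\}$, select the part of probability $a_s$ with the lowest $Y_0$, breaking ties at random, and set $S_1=s$ there. Its contribution to $E(Y_0)$ is $\Phi_s(a_s)$. For everyone else, draw $S_1$ given $S_0$ from the off-diagonal coupling in Lemma \ref{lem:diag}. Then $S_1$ has the required law.

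Let $V$ be an independent uniform variable on $(0,1)$. For every $s\in\cS$, with $0/0=0$, put
\[
\xi_s=\frac{(c_s-a_s)_+}{q_s-a_s},\qquad \zeta_s=\frac{\{\mu(s)-m_s\}\wedge(a_s-d_s)}{a_s-d_s}.
\]
Both lie in $[0,1]$. Define
\[
Y(s)=\begin{cases}Y_0,&S_0=s,\\ \one\{V<\xi_s\},&S_1=s\ne S_0,\\ \one\{V<\zeta_s\},&S_0\ne s,\ S_1\ne s.\end{cases}
\]
This process is jointly measurable, takes values in $\cY$, and has $Y(S_0)=Y_0$. Its mean is
\[
m_s+(c_s-a_s)_++\{\mu(s)-m_s\}\wedge(a_s-d_s)=\mu(s).
\]
On $\{S_1\notin A\}$ we have $S_1\ne S_0$ and $\xi_{S_1}=0$ almost surely, so $Y_1=0$. Hence $E(Y_1)=\sum_sf_s(a_s)$, which proves \eqref{red}. The right side of \eqref{red} is nondecreasing in $\mu$.

\emph{Step 3: evaluation.} We apply Lemma \ref{lem:min} with $I_s=[0,b_s]$. The slope of $\Phi_s$ at $a$ is $\mathrm{Leb}\{y\in[0,1]:F_s(y)<a\}$ almost everywhere. It lies in $[0,1]$. For $0<v<1$, it is at most $v$ if $a<F_s(v)$ and at least $v$ if $a>F_s(v)$. The term $(c_s-a)_+$ adds slope $-1$ to the left of $c_s$. Thus, for $0<u<1$, we may take
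\[
\alpha_s(u)=b_s\wedge\{c_s\vee F_s(u)\},\qquad \alpha_s(-u)=(c_s)_+\wedge F_s(1-u).
\]
For $u\ge1$ we may take $\alpha_s(u)=b_s$, and the integrand in Lemma \ref{lem:min} vanishes by \eqref{F1}. For the same reason, removing the cap $b_s$ from $\alpha_s(u)$ does not change the integrand when $u<1$. So the $s$th integral is $C_s$.

Finally, $f_s$ is minimized at $(c_s)_+\wedge p_s$, with value $\int_0^1\{c_s-F_s(y)\}_+dy$. When $c_s>p_s$, this follows from $F_s\le p_s$. Part (a) is proved.

\emph{Step 4: part (b).} A compatible mechanism has $\mu=\gamma+\theta$ for a constant $\theta$. By \eqref{adm}, $\theta\ge\sup_r\{m_r-\gamma(r)\}$. Hence $m_s\le\mu_-(s)\le\mu(s)$ for all $s$, and $\mu_-$ is admissible. Conversely, if $\mu_-$ is admissible, part (a) gives a compatible mechanism with $E(Y_1)=\Lambda(\mu_-)$, and by monotonicity none has a smaller value. Replacing $Y$ by $1-Y$ gives the upper bound. Mixtures of the two extreme mechanisms are compatible and give all intermediate values. \qed

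\section{Proof of Theorem \ref{th:crit}}

Optimality holds because $L$ is the minimum compatible value of $\ACE$.

For (a), put $n_s=p_s-m_s$. Then $F_s=n_s$ on $[0,1)$ and $c_s-n_s=\mu_-(s)+q_s-1$. So the first sum in \eqref{Lambda} is the sum in the statement. It remains to show that $L\le0$ whenever some $C_s>0$. In that case the other $C_r$ vanish, and
\begin{align*}
\Lambda(\mu_-)&=\sum_r(c_r-n_r)_++d_s-(c_s\vee n_s)+\sum_{r\ne s}\{(c_r)_+\wedge n_r\}\\
&=\sum_{r\ne s}(c_r)_++d_s-n_s\le(1-q_s)+d_s-n_s=m_s\le m.
\end{align*}

For (b), all $q_s$ are zero. Since $0\le f_s\le q_s$, \eqref{red} gives $\Lambda=0$. The same holds for $1-Y$. \qed

\section{Proof of Theorem \ref{th:tau}}

Let $Z=Y(1)-Y(0)$ and $B_{ij}=\{S_0=i,S_1=j\}$. Then $\ACE=E(Z;B_{01})-E(Z;B_{10})$. Also $Z\le1-Y_0$ when $S_0=0$, and $Z\le Y_0$ when $S_0=1$. Therefore
\begin{align}
\gamma-\ACE&=E(Z;B_{00})+E(Z;B_{11})+2E(Z;B_{10})\notag\\
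&\le E(1-Y_0;B_{00})+E(Y_0;B_{11})+2E(Y_0;B_{10})\notag\\
&=q_0+m_1-m_0+E(Y_0;S_0\ne S_1)-P(B_{10}).\label{gap}
\end{align}

We maximize the last two terms conditionally on $X=x$, and suppress $x$. The probability $z$ of $B_{10}$ can be any point of $J=[(-\delta)_+,\,p_1\wedge q_0]$, and $B_{01}$ then has probability $\delta+z$. For given $z$, the two terms total at most $\int_0^1\psi_y(z)\,dy$, where
\[
\psi_y(z)=\{(\delta+z)\wedge G_0(y)\}+\{z\wedge G_1(1-y)\}-z.
\]
Equality holds when those who leave each level are those with the highest $Y_0$.

Put $v_y=G_0(y)-\delta$ and $w_y=G_1(1-y)$. The function $\psi_y$ has successive slopes $1,0,-1$. It is maximal between $v_y$ and $w_y$, with value $G_0(y)-(v_y-w_y)_+$. Since $v_y$ is nonincreasing and $w_y$ is nondecreasing, $v_y\wedge w_y\le v_{y'}\vee w_{y'}$ for all $y,y'$. Moreover $(-\delta)_+\le v_y\vee w_y$ and $v_y\wedge w_y\le q_0\wedge p_1$. Hence
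\[
z^*=(-\delta)_+\vee\sup_{y\in(0,1)\cap\mathbb Q}(v_y\wedge w_y)
\]
lies in $J$ and is measurable in $x$. It maximizes $\psi_y$ at every continuity point $y$ of both $v$ and $w$, and so for almost all $y$. Since $\int_0^1G_0=m_0$, averaging over $X$ shows that the maximum of \eqref{gap} is $\tau$. Thus $\ACE\ge\gamma-\tau$.

Fix the law of $(X,S_0,S_1,Y_0)$ just constructed, and let $\kappa=E(Y_0;S_0\ne S_1)$. Complete it to a mechanism $M_\pi$ by setting $Y(0)=0$ on $\{S_0=1\}$, $Y(1)=1$ on $B_{00}$, and $Y(1)\sim\mathrm{Bernoulli}(\pi)$ on $B_{01}$. Let $\gamma_\pi$ be its surrogate effect. Equality holds in \eqref{gap}, so its treatment effect is $\gamma_\pi-\tau$. At $\pi=0$, everyone with $S_0\ne S_1$ has $Y_1=0$, so $\gamma_0=\tau-\kappa$. At $\pi=1$, $Z$ takes its largest possible value for everyone, so $\gamma_1\ge\gamma$.

If $\gamma\ge\tau-\kappa$, some $\pi$ has $\gamma_\pi=\gamma$, and $M_\pi$ attains $\gamma-\tau$. If $0<\gamma<\tau-\kappa$, mix $M_0$, with weight $\gamma/(\tau-\kappa)$, and the mechanism $Y(0)=Y(1)=Y_0$. The mixture is compatible and has treatment effect $-\kappa\gamma/(\tau-\kappa)$. Under the last condition of the theorem $\kappa>0$, because the patients who leave level $0$ have its highest outcomes. So every $\gamma\in(0,\tau)$ allows the paradox. \qed

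\section{Proof of Theorem \ref{th:cov}}

Let $a_s(x)=P(S_0=S_1=s\mid X=x)$. By Lemma \ref{lem:diag}, $a(X)\in D(X)$ almost surely. Apply the first inequality of Step 1 conditionally and the second marginally. Since $\mu\ge\mu_-$,
\begin{equation}\label{redX}
E(Y_1)\ge\sum_s\Big[E\,\Phi_s\{a_s(X)\mid X\}+\{c_s-Ea_s(X)\}_+\Big].
\end{equation}
Every measurable $a(\cdot)$ with $a(X)\in D(X)$ gives equality for some compatible mechanism. To see this, construct $(S_0,Y_0,S_1)$ as in Step 2 within each stratum, taking the transport matrix of least Euclidean norm so that the choice is measurable. Then define $Y(s)$ as in Step 2, using $\mu_-$ and the marginal probabilities $Ea_s(X)$.

These functions $a(\cdot)$ form a closed, bounded, convex subset of $L^2$, which is weakly compact. Write the positive part in \eqref{redX} as $\max_{0\le\lambda_s\le1}\lambda_s\{c_s-Ea_s(X)\}$. The resulting objective is affine in $\lambda$. It is convex and norm continuous in $a$, hence weakly lower semicontinuous. By the minimax theorem and measurable selection of pointwise minimizers,
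\[
\min E(Y_1)=\max_\lambda\Big[\sum_s\lambda_sc_s+E\min_{a\in D(X)}\sum_s\{\Phi_s(a_s\mid X)-\lambda_sa_s\}\Big].
\]
By the slope calculation in Step 3, $\widetilde F_s(v\mid x)$ minimizes $\Phi_s(a\mid x)-va$ on $[0,b_s(x)]$ for every real $v$. The minimum value is concave in $v$, is zero at $v=0$, and has supergradient $-\widetilde F_s(v\mid x)$. So it equals $-\int_0^v\widetilde F_s(y\mid x)\,dy$. Now apply Lemma \ref{lem:min} with $\alpha_s(u)=\widetilde F_s(\lambda_s+u\mid x)$. The integrands vanish for $u\ge1$ by \eqref{F1}, and the inner minimum equals $K(\lambda,X)$. \qed

\section{Proof of Theorem \ref{th:surv}}

In a compatible mechanism, the law of $Y(s)$ is at least $P_s$ as a measure, for every $s$. So the law of $Y(s^\circ)$ is $\nu+\nu'$, where $\nu'\ge0$ has mass $1-|\nu|$. In particular, $R_s$ is a nonnegative measure of mass $1-p_s$ with finite first moment. The law of $Y(s)$ restricted to $\{S_0\ne s\}$ is $\nu+\nu'+\Delta_s-P_s$. Its distribution function is at most $R_s(y)$, because $R_s$ is obtained by moving $\nu'$ to zero. Hence
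\[
P(Y_1>y,\ S_1=s\ne S_0)\ge q_s-a_s-R_s(y),
\]
where $a_s=P(S_0=S_1=s)$. Together with the first inequality of Step 1, this gives $E(Y_1)\ge\sum_sf_s(a_s)$, where now
\[
f_s(a)=\int_0^aF_s^{-1}(v)\,dv+\int_0^{q_s-a}R_s^{-1}(v)\,dv,\qquad (d_s)_+\le a\le b_s.
\]

For any $a\in D$, equality is attainable. Construct $(S_0,Y_0,S_1)$ as in Step 2. Give $Y(s)$ the lowest mass $q_s-a_s$ of $R_s$ on $\{S_1=s\ne S_0\}$, and the rest of $R_s$ on $\{S_0\ne s,S_1\ne s\}$. Then $Y(s)$ has law $P_s+R_s$, so the contrasts are $\Delta_s$.

The function $f_s$ is convex and continuous, with derivative $F_s^{-1}(a)-R_s^{-1}(q_s-a)$ almost everywhere. So the stated $\alpha_s(u)$ minimizes $f_s(a)-ua$. The minimum of $f_s$ is the integral of $y$ over the lowest mass $q_s$ of $P_s+R_s$, which is $\int_0^\infty\{q_s-F_s(y)-R_s(y)\}_+dy$. Lemma \ref{lem:min} completes the proof. \qed

\section{Proof of Theorem \ref{th:mono}}

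We first prove the coupling bound in the form needed. Let $W$ take values in $[-\infty,\infty]$, with $H(s)=P(W\le s)$ for real $s$. Then, over all couplings of $W$ and $S_1$,
\begin{equation}\label{mak}
\inf P(W\le S_1)=\omega,\qquad\text{where }\omega=\sup_s\{H(s)-P(S_1<s)\}_+.
\end{equation}
The inequality ``$\ge$'' follows from $\{W\le s\}\subset\{W\le S_1\}\cup\{S_1<s\}$. For the converse, we may assume $\omega<1$. Take $0<\epsilon<1-\omega$ and a uniform variable $V$. Let $S_1$ be the $V$-quantile of its law, and let $W$ be the quantile of its law at $V+\omega+\epsilon$ modulo $1$. Then $H(S_1)\le V+\omega$, so $W>S_1$ whenever $V<1-\omega-\epsilon$. Thus $P(W\le S_1)\le\omega+\epsilon$, which proves \eqref{mak}.

If $W$ is a function of $Y(\cdot)$, any such coupling can be realized in a mechanism. Keep $(S_0,Y(\cdot))$ and redraw $S_1$ from its conditional law given $W$. This does not change the available information.

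For (b), take a compatible mechanism and put $W=\inf\{s:Y(s)\ge y\}$. By Assumption \ref{A3}, $Y(s)\ge y$ if and only if $W\le s$. So the law of $W$ is known, and \eqref{mak} gives the result.

For (a), monotonicity gives
\[
Y_1\ge Y(s)-\one\{S_1<s\},\qquad Y_0\le Y(r)+Y_0\one\{S_0>r\}.
\]
Taking expectations, and using also $Y_1\ge0$, we obtain $\ACE\ge L_M$.

Now let $Y$ be binary. Take a compatible mechanism with mean curve $\mu$, and write $Y(s)=\one\{W\le s\}$. Put
\[
N(s)=P(S_0\le s,Y_0=1),\qquad \mu_*(s)=\gamma(s)+\sup_r\{N(r)-\gamma(r)\}.
\]
Monotonicity gives $N\le\mu$, and hence $N\le\mu_*\le\mu$. The function $\mu_*$ is nondecreasing and right-continuous, since it differs from $\mu$ by a constant. We construct a variable $W_*$ in $[-\infty,\infty]$ with distribution function $\mu_*$.

On $\{Y_0=1\}$, give $W_*$ the subdistribution function $\mu_*\wedge m$. This is at least $N$, so the quantile coupling with $S_0$ gives $W_*\le S_0$. On $\{Y_0=0\}$, give $W_*$ the subdistribution function $(\mu_*-m)_+$, with any remaining mass at $+\infty$. Since
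\[
\{\mu_*(s)-m\}_+\le\{\mu(s)-m\}_+\le P(W\le s,Y_0=0),
\]
the quantile coupling with $W$ gives $W_*\ge W>S_0$.

Therefore $Y_*(s)=\one\{W_*\le s\}$ satisfies Assumption \ref{A3}, has $Y_*(S_0)=Y_0$, and has contrasts $\gamma$. By \eqref{mak}, compatible mechanisms have treatment effects arbitrarily close to
\[
\sup_s\{\mu_*(s)-P(S_1<s)\}_+-m=L_M.
\]
In particular, if $L_M<0$, one of them has the paradox. \qed

\end{document}
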